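# How thin can a bi-Lipschitz normalizing flow be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The distortion of a normalizing flow is the product of its two Lipschitz constants. The known lower bounds for concentrated targets compare mass with volume, so in high dimension they barely see a few very thin directions. We determine how far this can be improved. Every Gaussian on $\mathbb R^d$ can be fitted, with Total Variation error exponentially small in $d$, by a flow whose distortion is a universal power of the volume bound. In particular, constant distortion suffices for a direction of width $e^{-d}$. We then prove stronger lower bounds in two settings. The first is distortion at most $1+c/\log d$, and this threshold has the optimal order. The second is residual flows, which need unbounded depth for targets that constant distortion can fit.

## 1 Introduction

A bijection $F$ of $\mathbb R^d$ is $(L_1,L_2)$-bi-Lipschitz when
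$$|x-x'|/L_2\le |F(x)-F(x')|\le L_1|x-x'|\qquad\text{for all }x,x'.$$
We call $L_1L_2$ its *distortion*. Bounded distortion keeps the inversion of a normalizing flow numerically stable (Behrmann et al., 2021), at a cost in expressivity. Verine et al. (2022) quantified this cost. They showed that the Total Variation (TV) error is large when the target puts much mass on a small volume or a small ball, and deduced depth requirements for residual flows.

Data close to a submanifold are concentrated in another way. Consider
$$P_\sigma=\mathcal N\big(0,\operatorname{diag}(\sigma^2,1,\dots,1)\big),\qquad \sigma\ll1.$$
An exact flow for $P_\sigma$ has distortion at least $1/\sigma$. The volume bound only asks for about $\sigma^{-1/d}$. One might expect a better bound, with slabs in place of balls, to close this exponential gap.

We show that the gap closes from the other side: the volume bound is right up to a universal power. We also find two classes of flows for which strong slab bounds do hold. The table gives the smallest width of a slab that can carry half of the model's mass.

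| Class of flows | Smallest width | Theorem |
|---|---|---|
| $L_1,L_2\le C$ | $e^{-\Theta(d)}$ | 1 |
| $L_1,L_2\le 1+c/\log d$ | $\Theta(1)$ | 3 |
| $L_1,L_2\le 1+C/\log d$ | at most $\exp(-d^{1/11})$ | 4 |
| Residual, with a large fixed number of blocks | $d^{-\Theta(1)}$ | 5 |

**Outline of the paper.** Section 2 fixes notation. Section 3 states the results, explains them and compares them with earlier work. Section 4 discusses depth and Section 5 concludes. Complete proofs are in Appendix A.

## 2 Background

### 2.1 Flows and notation

Let $d\ge2$ and $Q=\mathcal N(0,I_d)$. A flow $F$ has generator $T=F^{-1}$ and defines the model $\widehat P(A)=Q(F(A))$. A *residual flow* with $m\ge1$ blocks and constant $L<1$ is a map $F=(I+g_m)\circ\dots\circ(I+g_1)$, where the $g_i$ are arbitrary $L$-Lipschitz maps.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of linear and multilinear maps, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We often use $Q(|z|>2\sqrt d)\le e^{-d/2}$.

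### 2.2 The volume bound

The error on a target $P^*$ is $\mathcal D_{\rm TV}(P^*,\widehat P)=\sup_A|P^*(A)-\widehat P(A)|$. The dense-subset bound of Verine et al. (2022) is the inequality
$$\widehat P(A)\le (L_1/\sqrt{2\pi})^d\operatorname{vol}(A).\tag{1}$$
A *slab of width $w$* is a set $S=\{x:|\langle u,x\rangle-a|\le w/2\}$ with $|u|=1$. Applying (1) to the part of $S$ within $2L_2\sqrt d$ of $T(0)$ gives
$$\mathcal D_{\rm TV}(P^*,\widehat P)\ge P^*(S)-L_1w\,(4L_1L_2)^{d-1}-e^{-d/2}.\tag{2}$$

## 3 Bounds on the TV distance

### 3.1 The volume bound is tight up to a power

**Theorem 1 (Flows of bounded distortion capture very thin Gaussians).** *Let $P^*=\mathcal N(0,\Sigma)$ be nondegenerate, with extreme standard deviations $\sigma_{\min},\sigma_{\max}$, and put*
$$R=\sigma_{\max}/(\det\Sigma)^{1/(2d)}.$$
*There is a smooth flow such that*
$$L_1\le (2R)^C/\sigma_{\max},\qquad L_2\le(2R)^C\sigma_{\max},\qquad \mathcal D_{\rm TV}(P^*,\widehat P)\le C\log(2R)\,e^{-cd}.$$
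*Conversely, an error of at most $1/2$ forces $L_1L_2\ge R/100$, and zero error forces $L_1L_2\ge\sigma_{\max}/\sigma_{\min}$.*

For $P_\sigma$ with $\sigma=e^{-d}$ we have $R=e$. Accepting an error $Ce^{-cd}$ therefore lowers the required distortion from $e^d$ to a constant. In particular, the exponential factor in (2) is necessary. The Lipschitz bounds hold on all of $\mathbb R^d$, and no dimensions are added.

The construction alternates two operations. One squeezes the thin coordinates by a fixed factor. The other stirs the space with a random vector field that preserves the current Gaussian exactly. Stirring changes nothing in the distribution, but it turns the tangent directions that were just squeezed towards fresh random directions. The squeezes thus accumulate along the same axes of the distribution, while in the Jacobian they spread over many singular values.

Composing with the $2$-bi-Lipschitz shear $(x,y)\mapsto(x,y+f(x))$ extends the result to curved targets.

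**Corollary 2 (Noisy manifolds).** *Let $f:\mathbb R^{d-k}\to\mathbb R^k$ be $1$-Lipschitz and $0<\sigma\le1$. Let $P^*$ be the law of $(X,f(X)+\sigma Y)$ with $(X,Y)\sim Q$, and put $R=\sigma^{-k/d}$. Distortion $(2R)^C$ suffices for error $C\log(2R)e^{-cd}$. Distortion $R/400$ is necessary for error $1/2$.*

### 3.2 A slab bound for near-isometries

Verine et al. (2022) also give the lower bound $P^*(B)-L_1r/\sqrt\pi$ for balls $B$ of radius $r$. Its analogue for slabs holds when the distortion is very close to one.

**Theorem 3 (Near-isometric flows miss dense slabs).** *Let $S$ be a slab of width $w\le 1/L_1$, and suppose that*
$$(L_1L_2-1)\log_2\frac{26\sqrt d}{L_1w}\le\frac18 .$$
*Then every target satisfies $\mathcal D_{\rm TV}(P^*,\widehat P)\ge P^*(S)-L_1w-e^{-d/2}$.*

A near-isometry turns a direction by $O(L_1L_2-1)$ per dyadic scale, and only the scales between $L_1w$ and $\sqrt d$ matter. For constant or polynomially small $L_1w$, the hypothesis reads $L_1L_2\le1+c/\log d$. With a larger constant the conclusion fails completely.

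**Theorem 4 (The threshold has order $1/\log d$).** *For large $d$, there are a smooth flow with $L_1,L_2\le1+C/\log d$ and a slab $S$ of width $\exp(-d^{1/11})$ such that $\widehat P(S)\ge1-\exp(-d^{1/11})$.*

### 3.3 A slab bound for residual flows

**Theorem 5 (Shallow residual flows miss thin slabs).** *Let $F$ be a residual flow with $m$ blocks and constant $L$, and put $\Gamma=(2/(1-L))^m$. For every target and every slab $S$ of width $w<1$,*
$$\mathcal D_{\rm TV}(P^*,\widehat P)\ge P^*(S)-\exp(C\Gamma^{10})\,\frac{\log d}{\log(1/w)}-e^{-d/2}.$$

At fixed depth, this bound detects slabs of polynomially small width, whereas (2) needs exponentially small width. The factor $\log d$ is necessary, since $O(1/L)$ blocks can put mass $1-o(1)$ in a slab of width $O(d^{-1/20})$ (Appendix A.3).

The proof is an index argument. When the model is very thin, the derivative of $T$ at intermediate scales resembles the unilateral shift: it is bounded below but misses one direction. A residual flow is joined to the identity by a short path of bi-Lipschitz maps, and no missing direction can appear along such a path.

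### 3.4 Comparison to related work

Cornish et al. (2020) show that a topological mismatch of supports forces the distortion to diverge. Tanielian et al. (2020), Salmona et al. (2022) and Tam et al. (2026) bound the expansion of the generator from below, for separated modes or heavy tails. These bounds do not detect thin Gaussians, which are contractions of $Q$.

On the positive side, Iske and Schönlieb (2026) prove that bi-Lipschitz flows are dense in TV, with constants depending on the target and the accuracy. Lee et al. (2021) build well-conditioned padded flows for log-concave targets, with bounds depending on the target's condition number. We know of no earlier dimension-free upper bound in terms of $R$. The depth lower bounds of Kong and Chaudhuri (2020) and Koehler et al. (2021) restrict the form or the size of the layers. Theorem 5 allows blocks of any size.

The closest geometric precedent is due to Lindenstrauss, Matoušková and Preiss (2000), who send a non-negligible subset of $\ell_2$ into a hyperplane by a Lipschitz isomorphism. See also Ives and Preiss (2000) on non-surjective derivatives. That setting has infinitely many spare directions and no volume constraint. The scale $1/\log d$ also governs the uniform approximation of near-isometries of a ball by isometries (Matoušková, 2002; Kalton, 2003).

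Several tools are borrowed. The stirring field is a configurational thermostat (Braga and Travis, 2005), driven here by the random waves of Berry (1977). The midpoint estimate behind Theorem 3 goes back to John (1961). The proof of Theorem 5 uses the method of continuity, and a discrete form of the fact that half-line indicators are multipliers of low-order Sobolev spaces (Strichartz, 1967).

## 4 Discussion on the choice of depth

Verine et al. (2022) estimate the required depth by inserting $L_1=(1+L)^m$ and $L_2=(1-L)^{-m}$ into their bounds. No sharpening of those bounds can make this procedure accurate for all targets.

**Corollary 6 (Lipschitz constants do not determine depth).** *Let $P^*=P_\sigma$ with $\sigma=e^{-d}$. Some $(C,C)$-bi-Lipschitz flow has error at most $Ce^{-cd}$. Every residual flow with $L=1/2$ and at most $c\log\log d$ blocks has error $1-o(1)$.*

The first claim is Theorem 1. The second is Theorem 5 with $w=e^{-d/2}$, since then $\exp(C\Gamma^{10})\le\sqrt d$. Beyond a constant depth, any bound valid for all $(L_1,L_2)$-bi-Lipschitz flows is thus exponentially small on this target. The true error of the residual flow stays close to one up to depth $c\log\log d$.

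## 5 Conclusion

For Gaussians and their bi-Lipschitz images, the volume bound gives the required distortion up to a universal power. Thin directions become an obstruction of their own for distortion below $1+c/\log d$, and for residual flows of bounded depth.

The results are asymptotic in $d$, and our constants are too large for numerical use. We do not determine the best exponent in Theorem 1, nor whether $\log\log d$ is the right depth in Corollary 6.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lower bounds.** Suppose the error is at most $1/2$. The ellipsoid $\{x^\top\Sigma^{-1}x\le4d\}$ has target mass at least $3/4$, so its model mass is at least $1/4$. By (1), this model mass is at most $(2\sqrt e\,L_1\sigma_{\max}/R)^d$. Hence $L_1\ge R/(14\sigma_{\max})$.

By the Gaussian Poincaré inequality, the model has variance at most $L_2^2$ along the top eigenvector of $\Sigma$. Some interval of length $4L_2$ in that direction then has model mass at least $3/4$, and target mass at least $1/4$. Hence $L_2\ge\sigma_{\max}/7$, and $L_1L_2\ge R/100$.

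If the error is zero, the change of variables formula gives $|F(x)|^2=x^\top\Sigma^{-1}x+O_F(1)$. Letting $x\to\infty$ along the extreme eigenvectors gives $L_1\ge1/\sigma_{\min}$ and $L_2\ge\sigma_{\max}$.

**Reduction of the upper bound.** We will prove the following statement.

**Proposition 7.** *There are absolute constants $\lambda\in(1/2,1)$ and $\varepsilon_0\in(0,1/2)$ with the following property. Let $n\le\varepsilon_0b$ and $0<s\le\varepsilon_0$, and let $k_1,\dots,k_n\ge0$ be integers with $\sum k_i\le b$. Then some smooth $C$-bi-Lipschitz diffeomorphism of $\mathbb R^n\times\mathbb R^b$ sends $\mathcal N(0,s^2I_n)\otimes\mathcal N(0,I_b)$ to within $Ce^{-cb}$, in TV, of $\mathcal N(0,\operatorname{diag}(s^2\lambda^{2k_i}))\otimes\mathcal N(0,I_b)$.*

To deduce the theorem, assume $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $\sigma_{\max}=1$, so that $\sum\log(1/\sigma_i)=d\log R$. Call $i$ *thin* if $\sigma_i<s_0:=\varepsilon_0R^{-2/\varepsilon_0}$. At most $\varepsilon_0d/2$ coordinates are thin, and $b\ge d/2$ are not. For thin $i$, let $k_i$ be the largest integer with $s_0\lambda^{k_i}\ge\sigma_i$. Then $\sum k_i\le Cd\log R$.

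First multiply the thin coordinates by $s_0$. Level $k\ge0$ consists of the thin coordinates with $k_i>k$, so it has size at most $b/2$. Split the nonempty levels greedily into at most $C\log(2R)$ consecutive groups, each of total size at most $b$. For a group starting at level $k$, apply Proposition 7 with $s=s_0\lambda^k$ to the coordinates of that level and the $b$ non-thin ones. Finish with a diagonal map with entries in $[s_0,1]$. The errors add up, and both Lipschitz constants are at most $s_0^{-2}C^{C\log(2R)}\le(2R)^C$.

It remains to prove Proposition 7.

**Step 1: random waves.** A *wave* is a random map $g:\mathbb R^b\to\mathbb R^n$ with independent centered Gaussian components of covariance
$$\mathbb E\,g_i(z)g_i(z')=b^{-1}\,\mathbb E\cos\langle\omega,z-z'\rangle,$$
where $\omega$ is uniform on the sphere of radius $\sqrt b$. A wave is smooth and satisfies $\Delta g=-bg$. Its law is invariant under isometries of $\mathbb R^b$. The entries of $g(0)$ and $Dg(0)$ are independent $\mathcal N(0,1/b)$ variables.

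Call $g$ *regular* if
$$\sup_{|z|\le4}\|D^jg(z)\|\le B\quad(0\le j\le3),\qquad Dg(0)Dg(0)^\top\succeq \tfrac12I .$$
For a suitable absolute $B$ and $n\le b/100$, this has probability at least $1-Ce^{-cb}$.

To see this, consider the process $\langle e,D^jg(z)[v_1,\dots,v_j]\rangle$, indexed by unit vectors $e,v_i$ and by $|z|\le4$. The moments of $\langle\omega,v\rangle$ are at most the Gaussian ones. So the process has variance at most $C/b$, and its $L^2$ increments are at most $C/\sqrt b$ times the distance between indices. The index set lies in a ball of radius $C$ in $\mathbb R^{5b}$. The Sudakov–Fernique inequality bounds the expected supremum by $C$, and Gaussian concentration gives the tail. The second condition follows from the standard bound $\mathbb P\big(s_{\min}(Dg(0))<1-\sqrt{n/b}-x\big)\le e^{-bx^2/2}$.

**Step 2: stirring and squeezing.** Let $G$ be a wave and $\ell=s\sqrt b$. On $\mathbb R^n\times\mathbb R^b$ define
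$$V(t,y)=\big(\ell\,G(y/\ell)+s^2DG(y/\ell)\,y,\ -DG(y/\ell)^\top t\big).$$
For $\rho=\exp(-|t|^2/2s^2-|y|^2/2)$, the identity $\Delta G=-bG$ gives
$$\operatorname{div}V=\ell\langle t,G\rangle/s^2=-\langle V,\nabla\log\rho\rangle.$$
So the flow of $V$ preserves the Gaussian $\rho$ wherever it is defined.

A *step* $\Phi$ is the time-$\theta$ flow of $V$ followed by the squeeze $\Lambda(t,y)=(\lambda t,y)$. Here $\theta$ is a small absolute constant and $\lambda^2=1-\theta^2/8$. We view $\Lambda$ as the time-one flow of $((\log\lambda)t,0)$.

Fix $(t_0,y_0)$, and put $u=t/\ell$, $z=(y-y_0)/\ell$ and $g=G(y_0/\ell+\cdot)$. This change of coordinates does not affect Jacobians. The flow of $V$ becomes
$$u'=a(z):=g(z)+sDg(z)\big(y_0/\sqrt b+sz\big),\qquad z'=-Dg(z)^\top u .$$
Let $U$ be the Jacobian at $(u_0,0)$ of the time-$\theta$ flow of the simpler field $W=(g,-Dg^\top u)$. Set
$$M=\Lambda U,\qquad \nu=|u_0|+|a(0)|,\qquad \kappa=n+b|u_0|^2+b|g(0)|^2 .$$

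**Lemma 8.** *Suppose that $g$ is regular, $|u_0|\le1$, $|y_0|\le2\sqrt b$ and $s\le\theta$.*

*(a) The point $(t_0,y_0)$ moves by at most $C\nu\ell$ during the step, and $|u(\theta)|\le\lambda^2|u_0|+C|a(0)|$.*

*(b) Within distance $r\ell$ of $(t_0,y_0)$, for $r\le1$, we have $\|(D\Phi)^{\pm1}-M^{\pm1}\|\le C(s+r)$.*

*(c) Both $A=M$ and $A=M^{-\top}$ satisfy*
$$\|A\|\le2,\qquad\|A_{tt}\|\le\lambda,\qquad|\operatorname{tr}(A-I)|+\|A-I\|_F^2\le C\kappa,$$
*where $A_{tt}$ is the upper left $n\times n$ block.*

*Proof.* The constants in this proof do not depend on $\theta$. On the region $|u-u_0|,|z|\le4$, both fields have $C^2$ norm at most $C$, and their difference has $C^2$ norm at most $Cs$. Take $\theta$ so small that trajectories starting within $1$ of $(u_0,0)$ stay in this region, and that a step changes distances there by a factor of at most $2$. Grönwall's inequality gives (b).

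It also gives $|u(\tau)-u_0|+|z(\tau)|\le C\tau\nu$, which implies the first part of (a). Hence $z(\tau)=-\tau Dg(0)^\top u_0+O(\tau^2\nu)$. Since $a(z)=a(0)+Dg(0)z+O(s|z|+|z|^2)$ and $\nu\le C$,
$$u(\theta)=\big(I-\tfrac{\theta^2}2Dg(0)Dg(0)^\top\big)u_0+\theta a(0)+O(\theta^3\nu).$$
The matrix has norm at most $1-\theta^2/4$, which proves (a) for small $\theta$.

Along the trajectory of $W$, let
$$H(\tau)=DW=\begin{pmatrix}0&Dg\\-Dg^\top&-D_z^2\langle u,g\rangle\end{pmatrix}.$$
Then $U^{\pm1}=I\pm\int_0^\theta H+\frac{\theta^2}2H(0)^2+O(\theta^3)$. Both upper left blocks equal $I-\frac{\theta^2}2Dg(0)Dg(0)^\top+O(\theta^3)$, so they have norm at most $\lambda^2$. This gives the first two bounds in (c).

On the same trajectory, $|u|+|g(z)|\le C(|u_0|+|g(0)|)$. Therefore
$$\|H\|_F^2\le C(n+b|u|^2)\le C\kappa,\qquad|\operatorname{tr}H|=b|\langle u,g\rangle|\le C\kappa.$$
Integrating $U'=H+H(U-I)$ gives first $\|U-I\|_F^2\le C\kappa$ and then $|\operatorname{tr}(U-I)|\le C\kappa$. The equation $(U^{-1})'=-U^{-1}H$ gives the same for $U^{-1}$. Multiplying by $\Lambda^{\pm1}$ adds a bounded matrix of rank at most $n\le\kappa$. ∎

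**Step 3: a moment of order $b$.** Put $\gamma=5/(1-\lambda^2)$ and $|v|_*^2=\gamma|v_t|^2+|v_y|^2$. From now on a step may act on only some of the $t$-coordinates, called *active*. Its matrices are extended by the identity on the others.

**Lemma 9.** *Let $A$ satisfy (c), and let $O$ be a Haar orthogonal matrix acting on $y$. For $p=cb$,*
$$\mathbb E\,|O^\top AOv|_*^{2p}\le e^{C\kappa}|v|_*^{2p}.$$

*Proof.* Let $|v|_*=1$ and let $\xi$ be the active part of $v_t$. Write $Ov_y=|v_y|\omega$, with $\omega$ uniform on the unit sphere. By (c), $|A(\xi,0)|_*^2\le(\gamma\lambda^2+4)|\xi|^2=(\gamma-1)|\xi|^2$. Expanding the square gives
$$|O^\top AOv|_*^2\le1-|\xi|^2+\langle h,\omega\rangle+\omega^\top Y\omega,$$
where $h$ is deterministic, $|h|\le C|\xi|$, and $Y=|v_y|^2(\gamma A_{ty}^\top A_{ty}+A_{yy}^\top A_{yy}-I)$. Again by (c), $\|Y\|\le C$ and $|\operatorname{tr}Y|+\|Y\|_F^2\le C\kappa$.

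Write $\omega=Z/|Z|$ with $Z$ standard Gaussian. Jensen's inequality in $|Z|^2/b$ gives, for $p/b$ small,
$$\mathbb E e^{2p\langle h,\omega\rangle}\le e^{2p^2|h|^2/b},\qquad \mathbb Ee^{2p\,\omega^\top Y\omega}\le\det(I-4pY/b)^{-1/2}\le e^{C\kappa}.$$
By $x^p\le e^{p(x-1)}$ and Cauchy–Schwarz, the moment is at most $\exp(-p|\xi|^2+Cp^2|\xi|^2/b+C\kappa)$. This is at most $e^{C\kappa}$ when $c$ is small. ∎

**Step 4: typical Jacobians are well conditioned.** Let $N=\max k_i\le b$. Step $\Phi_k$, for $0\le k<N$, acts on the $n_k$ coordinates with $k_i>k$, so that $\sum n_k\le b$. It uses $s_k=s\lambda^k$, $\ell_k=s_k\sqrt b$ and an independent wave. Let $\mu_k$ be the Gaussian with standard deviations $s\lambda^{\min(k,k_i)}$ in $t$ and $1$ in $y$.

Draw $x_0\sim\mu_0$ independently of the waves. Let $y_k,u_k,g_k,a_k,M_k,\nu_k,\kappa_k$ be the quantities of Step 2 at the point $x_k$. Call step $k$ *good* if the earlier steps are good, $g_k$ is regular, $|y_k|\le2\sqrt b$ and $\nu_k\le\varepsilon$. In that case put $x_{k+1}=\Phi_k(x_k)$. The absolute constant $\varepsilon\le1$ is chosen in Step 5, and we require $\varepsilon_0\le\min(\theta,\varepsilon^2/100)$.

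For fixed waves, good steps are injective and carry $\mu_k$ to $\mu_{k+1}$ on their domain. The law of $x_k$, restricted to the event that it is defined, is therefore dominated by $\mu_k$. Given the past, $g_k$ is a fresh wave. If $|y_k|\le2\sqrt b$, then $a_k(0)$ is centered Gaussian with covariance at most $2I/b$. By chi-square tail bounds and Step 1, all steps are good with probability at least $1-Ce^{-cb}$.

When $|y_k|\le2\sqrt b$, the conditional mean of $\exp\big(b(|a_k(0)|^2+|g_k(0)|^2)/16\big)$ is at most $2^{n_k/2}$. Outside a further event of probability $e^{-b}$, we thus have $\sum_k(|a_k(0)|^2+|g_k(0)|^2)\le C$. The squeeze multiplies the active coordinates and $\ell$ by the same factor, so Lemma 8(a) gives $|u_{k+1}|\le\lambda^2|u_k|+C|a_k(0)|$. Hence $\sum|u_k|^2\le C$, and
$$\sum_k\kappa_k\le Cb.\tag{3}$$

Take either $A_k=M_k$ for all $k$, or $A_k=M_k^{-\top}$ for all $k$. Given the past, replacing $g_k$ by $g_k\circ O$ preserves its law, its regularity and $\kappa_k$. It replaces $A_k$ by $O^\top A_kO$. We may therefore apply Lemma 9 conditionally at each step, after relaxing $\nu_k\le\varepsilon$ to $|u_k|\le1$. For $j\le k$ this gives
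$$\mathbb E\Big[|A_k\cdots A_jv|_*^{2p}\,e^{-C(\kappa_j+\dots+\kappa_k)}\,\mathbf 1_{\text{step }k\text{ good}}\Big]\le|v|_*^{2p}.$$
Apply Markov's inequality at level $e^{Cb}$. Take a union bound over $j,k$, the two choices of $A$, and a $\frac12$-net of the $|\cdot|_*$-sphere with at most $5^{2b}$ points. By (3) and $p=cb$, outside another event of probability $e^{-b}$,
$$\|(M_k\cdots M_j)^{\pm1}\|\le K\qquad(0\le j\le k<N).\tag{4}$$
Here $K\ge1$ is absolute and does not depend on $\varepsilon$ or $\varepsilon_0$.

By Fubini's theorem, we can fix the waves and a compact set $\Omega$, with $\mu_0(\Omega)\ge1-Ce^{-cb}$, on which all steps are good and (4) holds. Put $E_k=\{x_k:x_0\in\Omega\}$.

**Step 5: a globally bi-Lipschitz map.** Let $J$ be a large integer depending only on $K$. Round $q$ consists of the steps $qJ\le k<(q+1)J$, and we put $r_q=\ell_{(q+1)J}$. By Lemma 8(a), we can choose $\varepsilon$, depending only on $J$, so that trajectories from $\Omega$ move by at most $r_q/4$ during round $q$.

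Choose a smooth cutoff $\chi_q$ with $|\nabla\chi_q|\le C/r_q$, equal to $1$ within $r_q/2$ of $E_{qJ}$ and supported at distance less than $r_q$ from it. For each step $k$ of round $q$, multiply both vector fields by $\chi_q$, and call the resulting diffeomorphism $\Psi_k$. The support of $\chi_q$ lies within $2\ell_k$ of $E_k$, where the fields have size $O(\ell_k)$ and derivative $O(1)$. So $\Psi_k$ is $C_J$-bi-Lipschitz, with $C_J$ depending only on $J$.

The map $\Psi=\Psi_{N-1}\circ\dots\circ\Psi_0$ agrees on $\Omega$ with the uncut composition. Hence $\Psi_\#\mu_0$ and $\mu_N$ agree on $E_N$, which proves the TV bound.

It remains to bound $(D\Psi)^{\pm1}$ along an arbitrary orbit $w_0,w_1,\dots$. Let $q$ be the last round with $\operatorname{dist}(w_{qJ},E_{qJ})<r_q$. If there is none, then $D\Psi(w_0)=I$. Later rounds are locally the identity, and round $q$ costs at most a factor $C_J^J$.

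Put $k=qJ$ and choose $x_0\in\Omega$ such that $w_k$ lies in the open ball $\mathcal B$ of center $x_k$ and radius $r_q$. We show by descending induction on $j\le k$ that
$$\Theta_j=(\Psi_{k-1}\circ\dots\circ\Psi_j)^{-1}\quad\text{satisfies}\quad\|(D\Theta_j)^{\pm1}\|\le2K\text{ on }\mathcal B.$$
This is trivial for $j=k$. Assume it for all indices above $j$, and let $j\le i<k$. Then $\Theta_{i+1}(\mathcal B)$ lies within $2Kr_q$ of $x_{i+1}$. Run the uncut step $i$ backwards from this set. The paths stay within $4Kr_q$ of the trajectory of $x_0$.

Step $i$ belongs to a round $q'<q$, and $4Kr_q\le4K\lambda^Jr_{q'}<r_{q'}/4$ for large $J$. So these paths remain where $\chi_{q'}=1$, and $\Psi_i=\Phi_i$ along them. By Lemma 8(b), the Jacobian of this step and its inverse are within
$$e_i=C(s_i+Kr_q/\ell_i)$$
of $M_i$ and $M_i^{-1}$. These errors form geometric series, so $\sum e_i\le C(\varepsilon_0+K\lambda^J)\le1/(2K)$ for large $J$ and small $\varepsilon_0$. Expand the product of the Jacobians and apply (4) to each unperturbed run. This gives
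$$\|(D\Theta_j)^{\pm1}\|\le K\prod_i(1+Ke_i)\le2K,$$
which completes the induction.

Thus $\Psi$ is $2KC_J^J$-bi-Lipschitz. The constants were chosen in the order $B,\theta,K,J,\varepsilon,\varepsilon_0$, and all are absolute. ∎

### A.2 Proof of Theorem 3

Put $\eta=L_1L_2-1\le1$ and $G=L_1T$, so that $|x-x'|\le|G(x)-G(x')|\le(1+\eta)|x-x'|$.

**Midpoints.** Let $\delta=G(x)-\frac12(G(x+v)+G(x-v))$ and suppose $\delta\ne0$. By surjectivity, there is $z$ with $G(z)=G(x)+|v|\delta/|\delta|$, and then $|z-x|\le|v|$. The parallelogram law, used in the image and in the domain, gives
$$2(|v|+|\delta|)^2+2|v|^2\le\sum_\pm|G(z)-G(x\pm v)|^2\le4(1+\eta)^2|v|^2 .$$
Hence $|\delta|\le2\eta|v|$. For any unit vector $e$, the quotients $\Delta_r(x)=(G(x+re)-G(x))/r$ therefore satisfy $|\Delta_r-\Delta_{2r}|\le2\eta$.

**A direction that crosses the slab.** Let $u$ be the unit normal of $S$ and $r=\frac52L_1w$. Let $J$ be the least integer with $\rho:=2^Jr\ge32\sqrt d$. The hypothesis gives $2\eta J\le1/4$.

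The preimage of the ray $G(0)+\mathbb R_+u$ meets the sphere of radius $\rho$ at some point $\rho e$. For this $e$ we have $\langle u,\Delta_\rho(0)\rangle\ge1$. If $|x|\le2\sqrt d$, then $\langle u,\Delta_\rho(x)\rangle\ge1-8\sqrt d/\rho\ge3/4$. So $\langle u,\Delta_r(x)\rangle\ge1/2$, which implies
$$\langle u,T(x+re)-T(x)\rangle>w.$$

On a line parallel to $e$, the set $T^{-1}(S)\cap\{|x|\le2\sqrt d\}$ thus contains no two points differing by a nonzero integer multiple of $re$. Its length on that line is at most $r$. By Fubini's theorem, its Gaussian measure is at most $r/\sqrt{2\pi}\le L_1w$. Hence $\widehat P(S)\le L_1w+e^{-d/2}$. ∎

### A.3 Proof of Theorem 4

Let $\beta=\lfloor d^{1/20}\rfloor$. Single out one coordinate $t$, and $\beta^3$ disjoint blocks of $b=\beta^{16}$ other coordinates, indexed from $0$. Put $s_j=\beta^{1-2j}$ and $r_j=\beta^{-4}s_j$. On block $j$ define
$$\varphi_j(y)=r_j\sqrt{2/b}\,\sum_i\sin(y_i/r_j).$$
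Then $|\nabla\varphi_j|^2\le2$ and $\|D^2\varphi_j\|\le\sqrt2\,\beta^{-4}/s_j$.

Let $\Omega$ be the set where $|t|\le s_0$ and, for all $j$,
$$|\varphi_j|\le\beta^{-3}s_j,\qquad\big||\nabla\varphi_j|^2-1\big|\le\beta^{-4}.$$
The quantity $|\nabla\varphi_j|^2-1$ is the average of the variables $\cos(2y_i/r_j)$, whose mean is $e^{-2/r_j^2}$. Hoeffding's inequality gives $Q(\Omega)\ge1-5\beta^3e^{-\beta^2/4}$ for large $d$.

**Quarter turns.** Step $j$ is the time-$\pi/2$ flow of $V_j=(-\varphi_j,\ t\nabla\varphi_j)$, acting on $t$ and block $j$. Along it,
$$t'=-\varphi_j,\qquad\varphi_j'=t|\nabla\varphi_j|^2.$$
The radius $\rho=(t^2+\varphi_j^2)^{1/2}$ satisfies $(\rho^2)'\le\rho^2$ and $|V_j|\le\sqrt2\rho$. So a point moves by at most five times its initial radius.

Let $E_j$ be the image of $\Omega$ after $j$ steps. We claim that $|t|\le s_j$ on $E_j$. Assume this for $j$. Block $j$ is still untouched and points of $E_j$ move by $O(s_j)$, so $|\nabla\varphi_j|^2=1+O(\beta^{-4})$ throughout step $j$. Thus $t''=-t+O(\beta^{-4}s_j)$, and
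$$|t(\pi/2)|\le|t'(0)|+O(\beta^{-4}s_j)\le s_{j+1}.$$
This proves the claim. Points within $s_j$ of $E_j$ have radius at most $3s_j$, so they stay within $16s_j$ of $E_j$ during the step.

**Cutoff.** Let $\delta=\operatorname{dist}(\cdot,E_j)$. By mollifying a function of $\log\delta$, choose a cutoff $\chi_j$ equal to $1$ for $\delta\le20s_j$, supported in $\{\delta<\beta s_j\}$, and with $|\nabla\chi_j|\le C/(\delta\log\beta)$. Let $\Psi_j$ be the time-$\pi/2$ flow of $\chi_jV_j$.

The symmetric part of $DV_j$ is $\operatorname{diag}(0,tD^2\varphi_j)$, which is $O(\beta^{-3})$ on the support of $\chi_j$. Also $|V_j||\nabla\chi_j|\le C/\log\beta$. So $\Psi_j$ is $(1+C/\log\beta)$-bi-Lipschitz, and in particular $2$-bi-Lipschitz. It maps $E_j$ onto $E_{j+1}$. Within $s_j$ of $E_j$, the singular values of $D\Psi_j$ are $1+O(\beta^{-4})$.

Let $T$ be the composition of the $\Psi_j$. Along any orbit $(w_j)$, let $k$ be the last index with $\operatorname{dist}(w_k,E_k)<\beta s_k$. If there is none, then $DT(w_0)=I$. Later steps are locally the identity. For $j<k$,
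$$\operatorname{dist}(w_j,E_j)\le2^{k-j}\beta s_k\le s_j.$$
Therefore
$$\|(DT)^{\pm1}\|\le(1+C\beta^{-4})^{\beta^3}(1+C/\log\beta)\le1+C/\log d.$$
Finally, $T(\Omega)$ lies in a slab of width $2\beta^{1-2\beta^3}$. For large $d$, both this width and $1-Q(\Omega)$ are at most $\exp(-d^{1/11})$. ∎

The field $\chi_0V_0$ is $C$-Lipschitz. Cutting its flow into short time intervals shows that $\Psi_0^{-1}$ is a residual flow with $O(1/L)$ blocks. Its model has mass $1-o(1)$ in $\{|t|\le1/\beta\}$, as claimed after Theorem 5.

### A.4 Proof of Theorem 5

**A path to the identity.** The generator $T$ applies the inverse blocks one after another. Two consecutive partial compositions $T',T''$ satisfy $T'=(I+g)\circ T''$ for some block $g$. Their convex combinations $(I+\alpha g)\circ T''$ are $\Gamma$-bi-Lipschitz, and $\operatorname{Lip}(T'-T'')\le\Gamma$. Subdividing these segments gives $\Gamma$-bi-Lipschitz maps
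$$T_0=I,\ T_1,\dots,T_N=T,\qquad\operatorname{Lip}(T_{i+1}-T_i)\le\frac1{8\Gamma},\qquad N\le9\Gamma^3.$$
Put $f=\langle u,T\rangle-a$, so that $T^{-1}(S)=\{|f|\le w/2\}$. Let $\beta=\lceil100d^2\Gamma^4\rceil$.

**Lemma 10.** *There is an integer $n\le\exp(C\Gamma^{10})$ such that, in every cube of side $r$, the set $\{|f|>r\beta^{-n}\}$ fills at least a fraction $1/(64\Gamma^4)$ of the volume.*

*Proof.* We suppose that the conclusion fails for some $n\ge1$ and some cube $\mathcal C$, and bound $n$. Work in $L^2(\mathcal C;\mathbb R^d)$ with normalized measure. Let $P_j$ be the orthogonal projection that averages over the subcubes of side $r\beta^{-j}$. Let $A_i$ be multiplication by $DT_i$, and put $B_{ij}=P_{j+1}A_iP_j$.

*Step 1: $B_{ij}$ is bounded below.* We claim that
$$\|B_{ij}v\|\ge\|v\|/(4\Gamma)\qquad\text{for }v\in\operatorname{ran}P_j.\tag{5}$$
It suffices to treat one subcube, rescaled to $[0,1]^d$, and a constant unit vector $v$. Let $h=1/(8d)$. Take a $(1/h)$-Lipschitz cutoff $\chi$, equal to $1$ on $[2h,1-2h]^d$ and to $0$ outside $[h,1-h]^d$. Then $\int\chi\ge1/2$. Define
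$$\phi(x)=\chi(x)\frac{T_i(x+hv)-T_i(x)}{|T_i(x+hv)-T_i(x)|},\qquad\psi(x)=\frac1h\int_0^h\phi(x-\tau v)\,d\tau .$$
The function $\psi$ is supported in the cube, with $|\psi|\le1$ and $\operatorname{Lip}\psi\le3\Gamma^2/h$. So $|\psi-P_{j+1}\psi|\le1/(4\Gamma^2)$. Moreover,
$$\langle\psi,A_iv\rangle=\int\chi(x)\,\frac{|T_i(x+hv)-T_i(x)|}h\,dx\ge\frac1{2\Gamma}.$$
Hence $\langle\psi,P_{j+1}A_iv\rangle\ge1/(4\Gamma)$, which proves (5).

*Step 2: following the missing direction.* Let $\Pi_{ij}$ be the orthogonal projection onto $\operatorname{ran}P_{j+1}\ominus\operatorname{ran}B_{ij}$. In particular, $\Pi_{0j}=P_{j+1}-P_j$. Fix $0\le j<n$.

Split $f$ into its truncation to $[-r\beta^{-n},r\beta^{-n}]$ and a remainder. Each partial derivative of the truncation has mean at most $2/\beta$ in absolute value on every subcube of level $j$. By our supposition, the gradient of the remainder has norm at most $1/(8\Gamma)$. Thus $\|P_j\nabla f\|\le3/(16\Gamma)$.

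View $u$ as a constant function and write $u=\Pi_{Nj}u+B_{Nj}v$ with $v\in\operatorname{ran}P_j$. By (5), $\|v\|\le4\Gamma$. Hence
$$\|B_{Nj}v\|^2=\langle u,B_{Nj}v\rangle=\langle P_j\nabla f,v\rangle\le3/4,$$
and $\|\Pi_{Nj}u\|\ge1/2$.

Similarly, let $y\in\operatorname{ran}\Pi_{i+1,j}$ and write $y=\Pi_{ij}y+B_{ij}v$ with $\|v\|\le4\Gamma\|y\|$. Then
$$\|B_{ij}v\|^2=\langle y,(B_{ij}-B_{i+1,j})v\rangle\le\|y\|^2/2,$$
so $\|\Pi_{ij}y\|\ge\|y\|/2$. Altogether, $\|\Pi_{0j}\Pi_{1j}\cdots\Pi_{Nj}u\|\ge2^{-N-1}$.

Put $X_{ij}=P_{j+1}-\Gamma^{-2}B_{ij}B_{ij}^\top$. This is a contraction, and (5) gives $\|X_{ij}^p-\Pi_{ij}\|\le(1-1/(16\Gamma^4))^p$. For $p=\lceil C\Gamma^4N\rceil$, the vectors $z_j=X_{1j}^p\cdots X_{Nj}^pu$ therefore satisfy
$$\|(P_{j+1}-P_j)z_j\|\ge2^{-N-2}\qquad(0\le j<n).\tag{6}$$

*Step 3: (6) cannot hold at many scales.* Put $P_j=P_0$ for $j<0$. For any sequence $y=(y_j)_{j\in\mathbb Z}$ vanishing outside $0\le j<n$, and any integer $h\ge1$, define
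$$\omega(h)^2=\sum_j\|y_{j+h}-y_j\|^2,\qquad E(h)^2=\sum_j\|(P_{j+h}-P_j)y_j\|^2,\qquad[y]=\sup_hh^{-1/4}\omega(h).$$
By orthogonality,
$$E(2h)^2=E(h)^2+\sum_j\|(P_{j+2h}-P_{j+h})y_j\|^2.$$
The square root of the last sum is at least $E(h)-\omega(h)$. Hence $E(h)\le E(2h)/\sqrt2+\omega(h)$. Since $E$ is bounded, iterating gives
$$E(h)\le\sum_{i\ge0}2^{-i/2}\omega(2^ih)\le7h^{1/4}[y].\tag{7}$$

Now $P_{j+h}y_{j+h}-P_jy_j=P_{j+h}(y_{j+h}-y_j)+(P_{j+h}-P_j)y_j$. By (7), the operation $(y_j)\mapsto(P_jy_j)$ multiplies $[y]$ by at most $8$. The same argument applies to $(P_{j+1}y_j)$. A contraction independent of $j$ does not increase $[y]$. Since
$$X_{ij}=P_{j+1}-P_{j+1}(A_i/\Gamma)P_j(A_i/\Gamma)^\top P_{j+1},$$
applying $X_{ij}$ multiplies $[y]$ by at most $8+8^3=520$.

The sequence equal to $u$ for $0\le j<n$ has $[\,\cdot\,]\le\sqrt2\,n^{1/4}$. Combining (6) with (7) at $h=1$ gives
$$2^{-N-2}\sqrt n\le7\sqrt2\cdot520^{Np}\,n^{1/4}.$$
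Thus $n\le\exp(C\Gamma^{10})$, and the next integer above this bound satisfies the lemma. ∎

**From cubes to the Gaussian.** Put
$$\delta_i=\beta^{-(n+1)i},\qquad M=\Big\lfloor\frac{\log(1/w)}{(n+1)\log\beta}\Big\rfloor,$$
so that $w\le\delta_M$. If $M=0$, the theorem is trivial for large $C$. Otherwise, for some $0\le i<M$, the set $A=\{\delta_{i+1}<|f|\le\delta_i\}$ has $Q(A)\le1/M$.

Tile $\mathbb R^d$ by cubes of side $r=\delta_i/\beta$, and keep those that meet $T^{-1}(S)\cap\{|z|\le2\sqrt d\}$. On each of them, $|f|\le w/2+\Gamma\sqrt d\,r\le\delta_i$, and the Gaussian density varies by a factor of at most $2$. Since $r\beta^{-n}=\delta_{i+1}$, Lemma 10 shows that $A$ holds at least a fraction $1/(128\Gamma^4)$ of the Gaussian mass of each kept cube. Summing over these cubes,
$$\widehat P(S)\le\frac{128\Gamma^4}M+e^{-d/2}\le\exp(C\Gamma^{10})\frac{\log d}{\log(1/w)}+e^{-d/2}.$$
This proves Theorem 5. ∎
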